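# A Short Proof of Strong Consistency for Two-Layer ReLU Residual Units

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the strong consistency theorem of Wang, He, Lyu and Cohen for learning the residual unit $y=B[(Ax)^++x]$. Here $x$ has support $\mathbb R^d$, the matrix $A\in\mathbb R^{d\times d}$ is invertible with nonnegative entries, and $B\in\mathbb R^{m\times d}$ has rank $d$. Both layers are handled by one lemma: the samples on which a neuron is inactive determine the limiting direction of any vector satisfying that neuron's constraints. For layer 2, the lemma forces the error to vanish after finitely many samples, except in rows where $A$ acts by scaling. For layer 1, the direction is all that the final rescaling uses. The lemma also identifies the minimizers of both population objectives. The only tools are compactness of the unit sphere and the ordinary strong law of large numbers.

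## 1 Introduction

A residual unit adds its input to the output of a nonlinear layer (He et al., 2016). Fitting one by least squares is a nonconvex problem. Wang, He, Lyu and Cohen (2022), cited below as WHLC, showed that a two-layer unit with nonnegative first-layer weights can nevertheless be learned by two linear programs (LPs), or the equivalent quadratic programs (QPs), followed by a rescaling. Their main theorem says that the learned network converges almost surely to the true one. We give a simpler proof of this theorem for the same estimator.

### 1.1 Related Work

The only earlier proof we know is in Appendices E, F and H of WHLC. It first determines the population solution sets, and then shows, by a different argument for each layer, that the empirical solution sets converge in Hausdorff distance. Layer 2 uses the Borel–Cantelli lemma and a perturbation analysis of the normal equations. Layer 1 uses Farkas' lemma, supporting hyperplanes, a uniform law of large numbers, and a consistency theorem for stochastic programs (Shapiro et al., 2014, Theorem 5.3). Working with directions makes these steps unnecessary. In particular, we never need to show that the layer 1 feasible set is bounded.

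We borrow the test points $-e_l$ and $\pm A^{-1}e_l$ from Lemma F.1 of WHLC. The proof of their Lemma H.1 also asserts that finitely many suitable samples force an exact solution, but it uses neighborhoods that depend on the candidate matrix. Normalizing the error lets us treat all candidates at once.

Passing to a limit of normalized vectors is the standard recession argument of convex analysis (Rockafellar, 1970, Section 8). That signs of linear measurements determine a direction is the principle of one-bit compressed sensing (Plan and Vershynin, 2013). We use no theorem from these works.

### 1.2 Main Results

We prove the following results of WHLC.

- **Objective minimizers.** Theorems 4.1 and 5.1 give their Theorems 4.1, 5.1, 5.2 and E.1.
- **Strong consistency.** Theorem 6.1 gives their Theorem 6.3 and Lemmas 6.1 and 6.2, under the standing condition of their main text. Theorem A.2 removes that condition, as their appendices do.

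Two conventions need to be explicit. First, the algorithm divides by a layer 1 scale factor, and WHLC exclude a zero factor in the remark to their Lemma H.10. We require only that the selected row be nonzero, except where $A$ acts by scaling, where it must stay away from zero. Second, the tolerance in their general algorithm must be sufficiently small. Appendix B shows that consistency fails if either convention is dropped.

**Roadmap:** Section 2 fixes the model, and Section 3 proves the lemma. Sections 4 and 5 apply it to layers 2 and 1, and Section 6 combines them.

## 2 Preliminaries

**Notation.** Positive parts and inequalities of vectors are taken entrywise. We write $e_1,\dots,e_d$ for the standard basis and $\|\cdot\|$ for the Euclidean or operator norm. All regressions are least squares without an intercept.

**Models, Assumptions and Conditions.** Let $A\in\mathbb R^{d\times d}$ be invertible with nonnegative entries, and let $B\in\mathbb R^{m\times d}$ have rank $d$. The samples $(x^{(i)},y^{(i)})$ are i.i.d. copies of $(x,y)$, where

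$$y=B\varphi(x),\qquad \varphi(x)=x+(Ax)^+ .$$

The law of $x$ has support $\mathbb R^d$ and, as in Appendix H of WHLC, $\mathbb E\|x\|^2<\infty$.

We work one row at a time. For a fixed index $j$, let $a\ne0$ be the $j$-th row of $A$, and let

$$H=\{x: a\cdot x\le0\}$$

be the half-space on which neuron $j$ is inactive. We call $j$ a *scale index* if $a=\alpha e_j$, in which case $\alpha=A_{jj}>0$. The main text of WHLC assumes the following condition. We assume it only where stated.

**Condition 2.1** (no scale indices, square output)**.** There is no scale index, and $m=d$.

**The sample sequence.** Almost surely the inputs $x^{(i)}$ are dense in $\mathbb R^d$, since each of the countably many balls with rational center and radius has positive probability. We also use the strong law for finitely many fixed functions, each bounded by a multiple of $1+\|x\|^2$. We fix a dense sample sequence on which these averages converge. The rest of the argument is deterministic, so it allows the solver's choices to depend on the data in any way.

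## 3 Warm-Up: Inactive Samples Determine a Direction

**Lemma 3.1** (limiting direction)**.** *Let $f$ be either the identity map or $\varphi$. Let $w_n$ be a sequence of unit vectors such that*

$$\limsup_{n\to\infty}\; w_n\cdot f(x^{(i)})\le0\qquad\text{for each sample }x^{(i)}\in H .$$

*Then $w_n\to a/\|a\|$. If $f=\varphi$, then $j$ must also be a scale index.*

*Proof.* The unit sphere is compact, so it suffices to identify an arbitrary limit point $w$. The samples in $H$ are dense in $H$ and $f$ is continuous, so $w\cdot f\le0$ throughout $H$.

If $f$ is the identity, then $w$ is orthogonal to the subspace $a^\perp\subset H$, and $w\cdot(-a)\le0$. Hence $w=a/\|a\|$.

If $f=\varphi$, take any $l\ne j$ and put $p=A^{-1}e_l$. Since $a\cdot p=0$ and $A$ has nonnegative entries, the points $p,-p,-e_l$ lie in $H$, and

$$\varphi(p)+\varphi(-p)=e_l,\qquad \varphi(-e_l)=-e_l .$$

Thus $w\cdot e_l=0$ for all $l\neq j$, so $w=\pm e_j$. On $H$ we have $\varphi_j(x)=x_j$, and therefore $w\cdot x=w\cdot\varphi(x)\le0$. The first case now gives $a/\|a\|=w=\pm e_j$, so $j$ is a scale index. ∎

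## 4 Exact Recovery: Layer 2

For $C\in\mathbb R^{d\times m}$, write the $j$-th row of $CB$ as $e_j-w$. The $j$-th coordinate of the inequality $Cy\ge x$ then reads

$$w\cdot\varphi(x)\le(a\cdot x)^+ .\tag{1}$$

The right side vanishes on $H$, which is what Lemma 3.1 needs.

### 4.1 The Population Objective

For continuous $h:\mathbb R^d\to\mathbb R^d_{\ge0}$, let $G_2(C,h)=\frac12\mathbb E\|h(x)+x-Cy\|^2$.

**Theorem 4.1** (objective minimizers, layer 2)**.** *$G_2(C,h)=0$ if and only if $h(x)=Cy-x$ and $CB=\operatorname{diag}(k)$, where $1/(1+A_{jj})\le k_j\le1$ at scale indices and $k_j=1$ at all other indices. Under Condition 2.1, the unique minimizer is $C=B^{-1}$, $h(x)=(Ax)^+$.*

*Proof.* By continuity and full support, $G_2=0$ means that $h(x)=Cy-x$ everywhere. This function is nonnegative exactly when (1) holds for all $x$ and $j$. The vector $w=0$ satisfies (1).

If $w\ne0$ satisfies (1), apply Lemma 3.1 to the constant sequence $w/\|w\|$. It shows that $j$ is a scale index and $w=te_j$ with $t>0$. For such $w$, (1) reads $t(x_j+\alpha x_j^+)\le\alpha x_j^+$, which holds for all $x$ exactly when $t\le\alpha/(1+\alpha)$. Put $k_j=1-t$. ∎

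### 4.2 The Estimator

> **Algorithm 1** (WHLC, layer 2).
> 1. Choose any $C_n$ with $C_ny^{(i)}\ge x^{(i)}$ for all $i\le n$.
> 2. Return $\hat B_n=C_n^{-1}$ and the hidden outputs $\hat h_n^{(i)}=C_ny^{(i)}-x^{(i)}$.

Step 1 is feasible for every $m\ge d$, since any left inverse of $B$ qualifies. Step 2 is used under Condition 2.1.

For either layer, eliminating the slack variables from the QP of WHLC leaves a constant times the sum of squared violations of the LP constraints. The two programs therefore have the same solutions whenever the LP is feasible, and we need only discuss the LP.

**Lemma 4.2** (exact recovery, layer 2)**.** *Let $C_n$ be chosen as in step 1. If $j$ is not a scale index, then row $j$ of $C_nB$ equals $e_j$ for all large $n$.*

*Proof.* Write the row as $e_j-w_n$. By (1), $w_n\cdot\varphi(x^{(i)})\le0$ whenever $x^{(i)}\in H$ and $n\ge i$. If $w_n\ne0$ infinitely often, then Lemma 3.1, applied to $w_n/\|w_n\|$ along those $n$, makes $j$ a scale index. ∎

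## 5 Direction and Rescaling: Layer 1

### 5.1 The Population Objective

For $V\in\mathbb R^{d\times d}$ and continuous $r:\mathbb R^d\to\mathbb R^d_{\ge0}$, let $G_1(V,r)=\frac12\mathbb E\|r(x)+Vx-(Ax)^+\|^2$.

**Theorem 5.1** (objective minimizers, layer 1)**.** *$G_1(V,r)=0$ if and only if $r(x)=(Ax)^+-Vx$ and $V=\operatorname{diag}(k)A$ with $k\in[0,1]^d$. In that case $k_j=(Vx)_j^+/(Ax)_j^+$ wherever the numerator is positive.*

*Proof.* As before, $G_1=0$ determines $r$. This $r$ is nonnegative exactly when, for each $j$, row $v$ of $V$ satisfies $v\cdot x\le(a\cdot x)^+$ for all $x$. Then $v=k_ja$ with $k_j\ge0$: this is trivial if $v=0$, and otherwise follows from Lemma 3.1. Taking $x=a$ gives $k_j\le1$. Conversely, $k_jt\le t^+$ for all real $t$ when $k_j\in[0,1]$. The ratio formula follows from $v=k_ja$. ∎

### 5.2 The Estimator

Let $\xi_{n,i}$ be the $j$-th coordinate of $\hat h_n^{(i)}$.

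> **Algorithm 2** (WHLC, layer 1, row $j$).
> 1. Choose any $v_n$ with $v_n\cdot x^{(i)}\le\xi_{n,i}$ for all $i\le n$.
> 2. Regress $v_n\cdot x^{(i)}$ on $\xi_{n,i}$ over the $i\le n$ with $\xi_{n,i}>0$. Divide $v_n$ by the slope, and return the result $\hat a_n$ as row $j$ of $\hat A_n$.

The formula for a regression slope gives

$$\hat a_n=\frac{v_n}{v_n\cdot q_n},\qquad q_n=\frac{\frac1n\sum_{i\le n}\xi_{n,i}^+\,x^{(i)}}{\frac1n\sum_{i\le n}(\xi_{n,i}^+)^2}.\tag{2}$$

So the output does not depend on the length of $v_n$. The next lemma allows an error $\delta_n$ in the hidden outputs for use in Appendix A. Section 6 needs only $\delta_n=0$.

**Lemma 5.2** (strong consistency, layer 1)**.** *Suppose that for all large $n$ we have $v_n\ne0$ and*

$$|\xi_{n,i}-(a\cdot x^{(i)})^+|\le\delta_n\|x^{(i)}\|\qquad(i\le n),$$

*where $\delta_n\to0$ and $\delta_n/\|v_n\|\to0$. Then $\hat a_n$ is defined for all large $n$, and $\hat a_n\to a$.*

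*Proof.* For each sample $x^{(i)}\in H$ and all large $n$, we have $v_n\cdot x^{(i)}\le\delta_n\|x^{(i)}\|$. Dividing by $\|v_n\|$ and applying Lemma 3.1 gives $v_n/\|v_n\|\to a/\|a\|$.

Replacing $\xi_{n,i}^+$ by $(a\cdot x^{(i)})^+$ changes each average in (2) by $O(\delta_n)\cdot\frac1n\sum_{i\le n}\|x^{(i)}\|^2=o(1)$. The strong law therefore gives

$$q_n\to q=\frac{\mathbb E[(a\cdot x)^+x]}{\mathbb E[((a\cdot x)^+)^2]},$$

where the denominator is positive by full support. Since $a\cdot q=1$, formula (2) yields $\hat a_n\to a/(a\cdot q)=a$. ∎

## 6 Full Algorithm and Analysis

The full algorithm runs Algorithm 1 and then Algorithm 2 for each row. Its output loss is

$$L(\hat A,\hat B)=\tfrac12\,\mathbb E\big\|\hat B[(\hat Ax)^++x]-y\big\|^2 .$$

**Theorem 6.1** (strong consistency)**.** *Assume Condition 2.1. Almost surely, for every choice of LP or QP solutions in which the rows $v_n$ are eventually nonzero,*

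$$\hat B_n=B\ \text{ for all large }n,\qquad \hat A_n\to A,\qquad L(\hat A_n,\hat B_n)\to0 .$$

*Proof.* By Lemma 4.2, $C_nB=I$ for all large $n$. From then on $\hat B_n=B$ and $\hat h_n^{(i)}=(Ax^{(i)})^+$. The layer 1 LP thus has the nonzero solution $a$, and Lemma 5.2 with $\delta_n=0$ gives $\hat A_n\to A$. Finally, the positive part is 1-Lipschitz, so

$$L(\hat A_n,\hat B_n)\le\tfrac12\Big(\|\hat B_n-B\|\,(1+\|\hat A_n\|)+\|B\|\,\|\hat A_n-A\|\Big)^2\,\mathbb E\|x\|^2\to0.\tag{3}$$

∎

## 7 Conclusion

The constraints of both layers have the form $w\cdot f(x)\le(a\cdot x)^+$, and they become homogeneous where the neuron is inactive. One compactness argument on the unit sphere then gives both the population minimizers and the consistency of the estimator.

**Limitations and Future Work.** Like the theorem it proves, the argument concerns noiseless data and gives no rate. We do not address the separate sample complexity analysis in Appendix I of WHLC. A quantitative form of Lemma 3.1 would be a natural route to such bounds.

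## Appendices

- Appendix A proves strong consistency without Condition 2.1.
- Appendix B shows that the conventions are needed and can be met. No proof above or in Appendix A depends on it.

## A Generalization to Scale Indices and Nonsquare Outputs

Without Condition 2.1, WHLC replace Algorithm 1 by the following procedure (their Algorithms 4 and 5).

> **Algorithm 3** (WHLC, layer 2, general; tolerance $\varepsilon>0$).
> 1. Choose any $C_n$ with $C_ny^{(i)}\ge x^{(i)}$ for all $i\le n$.
> 2. For each $j$, regress $(C_ny^{(i)})_j$ on $x_j^{(i)}$ over the $i\le n$ with $x_j^{(i)}<0$. Let $s_n$ be the slope and $R_n$ half the mean squared residual. Put $k_{n,j}=s_n$ if $R_n\le\varepsilon$, and $k_{n,j}=1$ otherwise.
> 3. Put $K_n=\operatorname{diag}(k_{n,1},\dots,k_{n,d})$ and $z^{(i)}=K_n^{-1}C_ny^{(i)}$. Return the regression matrix $\hat B_n$ of $y^{(i)}$ on $z^{(i)}$, and $\hat h_n^{(i)}=z^{(i)}-x^{(i)}$.

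The test in step 2 is meant to detect scale indices. For a non-scale index $j$, put

$$\rho_j=\tfrac12\min_s\mathbb E\big[(\varphi_j(x)-sx_j)^2\mid x_j<0\big].$$

This number is positive. Otherwise $\varphi_j(x)=sx_j$ throughout $\{x_j<0\}$ for some $s$. But $A_{jl}>0$ for some $l\ne j$, so $\varphi_j(-e_j+te_l)\to\infty$ as $t\to\infty$. We call $\varepsilon>0$ *small* if $\varepsilon<\rho_j$ for every non-scale index $j$.

**Lemma A.1** (rescaling, layer 2)**.** *Let $\varepsilon$ be small. Then $K_n$ eventually has positive diagonal, and $D_n=K_n^{-1}C_nB\to I$. At a non-scale index $j$, row $j$ of $D_n$ eventually equals $e_j$.*

*Proof.* If $j$ is not a scale index, Lemma 4.2 shows that the response in step 2 is eventually $\varphi_j(x^{(i)})$. The strong law gives $R_n\to\rho_j>\varepsilon$, so eventually $k_{n,j}=1$.

Now let $a=\alpha e_j$. Write row $j$ of $C_nB$ as $e_j-w_n$, and put $t_n=\|w_n\|$. By (1) and Lemma 3.1, applied along the nonzero terms, $w_n=t_n(e_j+o(1))$. At one fixed sample with $x_j>0$, inequality (1) reads

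$$t_n\big((1+\alpha)x_j+o(1)\big)\le\alpha x_j .$$

Hence $\limsup t_n\le\alpha/(1+\alpha)$. The row therefore equals $\kappa_ne_j+r_n$, where $\kappa_n=1-t_n$, $\liminf\kappa_n\ge1/(1+\alpha)$ and $r_n\to0$.

The response in step 2 is $\kappa_nx_j+r_n\cdot\varphi(x)$. Write $\langle\cdot\rangle_n$ for the average over the samples used there. By Pythagoras' theorem and the strong law,

$$(s_n-\kappa_n)^2\langle x_j^2\rangle_n+2R_n=\langle(r_n\cdot\varphi)^2\rangle_n\le\|r_n\|^2\langle\|\varphi\|^2\rangle_n\to0 .$$

Since $\langle x_j^2\rangle_n$ has a positive limit, $R_n\to0$ and $k_{n,j}=\kappa_n+o(1)$. Dividing the row by $k_{n,j}$ gives the limit $e_j$. ∎

**Theorem A.2** (strong consistency, general)**.** *Run Algorithm 3 with a small tolerance, followed by Algorithm 2. Almost surely,*

$$\hat A_n\to A,\qquad\hat B_n\to B,\qquad L(\hat A_n,\hat B_n)\to0$$

*for every choice of LP or QP solutions in which $v_n$ is eventually nonzero at non-scale indices and $\liminf\|v_n\|>0$ at scale indices.*

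*Proof.* The vectors $\varphi(x^{(i)})$ eventually span $\mathbb R^d$, because $\varphi$ is the identity on the negative orthant. For large $n$, the vectors $z^{(i)}=D_n\varphi(x^{(i)})$ therefore span as well, and $y^{(i)}=BD_n^{-1}z^{(i)}$ exactly. So $\hat B_n=BD_n^{-1}\to B$.

The layer 1 LP is feasible for large $n$, because

$$\hat h_n^{(i)}=K_n^{-1}C_ny^{(i)}-x^{(i)}\ge(K_n^{-1}-I)x^{(i)} .\tag{4}$$

Also $\hat h_n^{(i)}-(Ax^{(i)})^+=(D_n-I)\varphi(x^{(i)})$. In Lemma 5.2 we may thus take $\delta_n$ to be $1+\|A\|$ times the norm of row $j$ of $D_n-I$. This tends to zero, and it is eventually zero at non-scale indices. In both cases $\delta_n/\|v_n\|\to0$. Hence $\hat A_n\to A$, and (3) finishes the proof. ∎

*Remark.* WHLC allow the regressions to have their own sample sizes. The proof is unchanged as long as each of these tends to infinity.

## B Discussion: The Conventions

**Zero rows must be excluded.** With exact hidden outputs, $v_n=0$ is always feasible, and then (2) is undefined.

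**At a scale index, nonzero rows are not enough.** Let $d=m=2$, $A=B=I$, and let $x$ be standard Gaussian. Give $C_n$ the rows $(3/4,\eta_n)$ and $e_2$. Since $\frac34\varphi_1(x)>x_1$ whenever $x_1\ne0$, this is almost surely feasible for sufficiently small $\eta_n>0$ with $\eta_n\to0$.

Eventually $k_{n,1}=3/4+\eta_nb_n$, where $b_n\to-1/\pi$ is the slope of $\varphi_2(x)$ on $x_1$ over the samples with $x_1<0$. The inequality $\varphi(x)\ge x$ shows that

$$v_n=\frac{(3/4,\eta_n)}{k_{n,1}}-e_1=\frac{\eta_n}{k_{n,1}}(-b_n,1)\ne0$$

is feasible in row 1. The limit of $q_n$ in Lemma 5.2 uses only $\delta_n\to0$, and here it equals $e_1$. By (2), $\hat a_n\to(1,\pi)\ne a$.

**The tolerance must be small.** Suppose there are no scale indices and $\varepsilon>\rho_j$ for some $j$. Step 2 eventually accepts the slope, so

$$k_{n,j}\to1+\frac{\mathbb E[(a\cdot x)^+x_j\mid x_j<0]}{\mathbb E[x_j^2\mid x_j<0]}<1 .$$

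For large $n$ we have $\hat B_n=BK_n$ whenever it is defined, so $\hat B_n\not\to B$.

**The condition on the rows can always be met.** It is enough to break ties with linear objectives, in the spirit of anchored regression (Bahmani and Romberg, 2019). Choose row $j$ of $C_n$ to minimize $(C_ny^{(i)})_j$ at the first sample with $x_j^{(i)}>0$. Then choose $v_n$ to maximize $v_n\cdot q_n$. Both LPs are bounded, since their constraints give $(C_ny^{(i)})_j\ge x_j^{(i)}$ and $v_n\cdot q_n\le1$.

At a scale index, the first bound is attained by the feasible choice $e_j/(1+\alpha)$ for row $j$ of $C_nB$. Every minimizer therefore attains it, which forces $\kappa_n\to1/(1+\alpha)$ in the proof of Lemma A.1. By (4), the vectors $(k_{n,j}^{-1}-1)e_j$ are then feasible for layer 1, and they tend to $a$. At a non-scale index, $a$ itself is eventually feasible. In both cases $\liminf v_n\cdot q_n\ge a\cdot q=1$, so $\liminf\|v_n\|\ge1/\|q\|>0$.
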